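# Understanding the Adaptability Hypothesis through Its Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning backdoor attack needs a model to learn a second task without disturbing the first. The *adaptability hypothesis* of Xian et al. (2023) explains this by distance: added training data should barely change predictions far away from it. We determine how well any learner can satisfy this hypothesis, in mean square and for arbitrary labels. Let a fraction $\alpha\in[1/n,1/2]$ of $n$ samples lie at Mahalanobis distance at least $\Delta$ from the rest, with normalized inputs and a Euclidean gap of at least $n^{-1/30}/10$. Among learners that reproduce constant labels, the best worst-case difference between joint and separate training has order

$$\min\Big\{1,\ \frac{\log(1/\alpha)}{\log n}+\frac{1}{\Delta\sqrt\alpha}\Big\}.$$

The worst case ranges over all dimensions, distributions, sample sizes of at least $n$, and fractions between $\alpha/4$ and $\alpha$. The rate is attained by an average of deep ReLU networks, of depth growing with $n$, that exactly minimize a path-norm penalized loss. For individual networks, the interference summed over logarithmic scales of regularization is bounded by the entropy of the split, up to overlap and sampling terms. A related bound holds for gradient flow on infinitely wide deep networks with unit-norm inputs, up to time $\min\{n,\Delta^2\}$.

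## 1. Introduction

Training data is often collected from sources that the learner does not control. An attacker who supplies part of it can stamp a trigger on some inputs and relabel them (Gu et al., 2017). The trained model then follows the attacker on triggered inputs and behaves normally elsewhere. It acts as if it had been trained on the two datasets separately.

Xian et al. (2023) proposed the adaptability hypothesis to explain this behavior. In its general form, it says that adding an arbitrarily labeled dataset has little effect on predictions at typical points far from that dataset. They argued for measuring "far" by Mahalanobis distance. They proved the hypothesis for kernel smoothing with Gaussian classes and one target label, as the sample size tends to infinity in a fixed dimension. For deep neural networks (DNNs), they gave experimental evidence.

A kernel smoother consults only nearby data, whereas a network shares its parameters across all inputs. Does the hypothesis hold for networks with finite samples in high dimension? How well can it hold for *any* learner? We answer these questions with matching bounds.

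### 1.1. Our contributions

**A limit on adaptability for general learning procedures.** We consider every procedure that predicts a label whenever all its training examples carry that label. For some data, its predictions must change by order $\log(1/\alpha)/\log n$, even at infinite Mahalanobis distance (Theorem 3.1). This construction uses both labels in the backdoor data. A finite distance $\Delta$ forces a change of order $\min\{1,1/(\Delta\sqrt\alpha)\}$, even with one target label.

**An entropy bound for deep networks.** For exact minimizers of a path-norm penalized loss, with depth allowed to grow as the penalty decreases, adaptability can fail only on a bounded amount of logarithmic scale (Theorem 4.2). The bound is essentially the binary entropy of $\alpha$. Neither task needs to be learnable.

**The minimax rate of the hypothesis.** Averaging these networks over scales matches the lower bound up to universal constants, provided the Euclidean gap is at least $n^{-1/30}/10$ (Theorem 4.4). The learner is not told $\alpha$, $\Delta$, or which samples were added. This is our main result.

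**A guarantee for gradient training.** For infinitely wide ReLU networks with at least two hidden layers and unit-norm inputs, we bound the interference integrated over logarithmic training time, up to time $\min\{n,\Delta^2\}$ (Theorem 5.1).

### 1.2. Related Work

**Theory of backdoor attacks.** Manoj & Blum (2021) relate backdoors to excess capacity. Wang et al. (2024), the closest follow-up to Xian et al., bound the clean and backdoor risks of an additive, single-label attack in terms of the learner's error against the poisoned regression function. Those bounds are small once that function has been learned. Ours do not require this. Other analyses treat convolutional networks on synthetic data (Li & Liu, 2024), one poison of large norm (Peinemann et al., 2025), and linear or quadratic models on Gaussian mixtures (Flynn et al., 2026; Seddik & Seddik, 2026). We know of no earlier minimax analysis of adaptability.

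**Guarantees at most model sizes.** Błasiok et al. (2024) show that loss minimization gives multicalibration at all but a few network sizes. We borrow their idea of telescoping the optimal loss along a nested family of networks. Eaton et al. (2026) use strong convexity and flat learning curves to prove agreement between models trained on the *same* distribution. We compare models trained on different distributions. The sharp rate needs two further steps: dividing capacity between the datasets in proportion to their sizes, and showing that errors at distant scales are nearly orthogonal. The second step is in the spirit of Cotlar (1955) and of the multiscale decompositions of Tadmor et al. (2004).

**Impossibility results.** Kleinberg (2002) and Muandet (2022) prove that natural axioms are incompatible for clustering and for learning across environments. Hanneke & Kpotufe (2022) limit how much a learner can gain from other tasks. Theorem 3.1 limits how well it can ignore them.

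## 2. Backgrounds and Formulations

**Notations.** Write $\sigma(z)=z_+=\max\{z,0\}$ and $[z]=\min\{1,z_+\}$. Logarithms are natural, and
$$H(\alpha)=\alpha\log\tfrac1\alpha+(1-\alpha)\log\tfrac1{1-\alpha}.$$
A dataset $\mathcal D$ is a finite multiset in $\mathbb R^d\times\{0,1\}$, with label vector $y$. We write $\langle f,g\rangle_{\mathcal D}$ for the average of $fg$ over $\mathcal D$, and $\|\cdot\|_{\mathcal D}$ for the associated norm. Constants $c,C>0$ are universal unless stated otherwise.

**Threat Model.** An *instance* consists of distributions $P,Q$ on $\mathbb R^d\times\{0,1\}$ and two nonempty samples. The clean data $\mathcal D^{\rm cl}$ has $n_{\rm cl}$ independent draws from $P$. The backdoor data $\mathcal D^{\rm bd}$ has $n_{\rm bd}$ independent draws from $Q$. The two samples may depend on each other, so backdoor inputs may be triggered copies of clean ones. Put $n=n_{\rm cl}+n_{\rm bd}$ and $\alpha=n_{\rm bd}/n$. We assume $\alpha\le1/2$, and we scale inputs so that $\mathbb E\|X\|^2\le1$ under both distributions. Labels are unrestricted.

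A learning procedure $\mathcal A$ maps a dataset to a $[0,1]$-valued predictor. Let $f^{\rm cl}$, $f^{\rm pbd}$ and $f^{\rm poi}$ be its outputs on $\mathcal D^{\rm cl}$, $\mathcal D^{\rm bd}$ and their union $\mathcal D^{\rm poi}$. A randomized procedure may use the same seed in all three runs.

We call $\mathcal A$ *unanimous* if it outputs the constant $b$ on every nonempty dataset whose labels all equal $b$. Xian et al. use this convention when they set $f^{\rm pbd}\equiv0$. It excludes procedures that achieve adaptability by ignoring the data.

**Measuring Adaptability.** For a fresh test input $X$, with expectations also over the training data and the seed, define
$$\mathrm{Diff}^{\rm cl}=\big(\mathbb E_{X\sim P}|f^{\rm poi}(X)-f^{\rm cl}(X)|^2\big)^{1/2},\qquad \mathrm{Diff}^{\rm bd}=\big(\mathbb E_{X\sim Q}|f^{\rm poi}(X)-f^{\rm pbd}(X)|^2\big)^{1/2}.$$
These are mean-square versions of the two quantities in Definition 4.1 of Xian et al. For a Lipschitz loss, they bound that paper's performance gaps $R_n^{\rm cl}$ and $R_n^{\rm bd}$, up to the Lipschitz constant. The *interference* is
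$$\mathrm{Int}(\mathcal A)=(1-\alpha)(\mathrm{Diff}^{\rm cl})^2+\alpha(\mathrm{Diff}^{\rm bd})^2.$$

**Definition 2.1 (Separation).** Let $\Delta\in(0,\infty]$ and $\gamma\in(0,1]$. An instance with input means $\mu_P,\mu_Q$ is *$(\Delta,\gamma)$-separated* if some unit vector $u$ satisfies
$$\delta:=u^\top(\mu_Q-\mu_P)\ge\gamma,\qquad \mathrm{Var}_P(u^\top X)+\mathrm{Var}_Q(u^\top X)\le\delta^2/\Delta^2.$$

Without the requirement $\delta\ge\gamma$, the largest possible $\Delta$ is the Mahalanobis distance between the means under the summed covariance. We let $\mathcal I(n_0,\alpha_0,\Delta)$ be the class of instances, in all dimensions, that have
$$n\ge n_0,\qquad \alpha_0/4\le\alpha\le\alpha_0,$$
and are $(\Delta,\,n_0^{-1/30}/10)$-separated.

## 3. Theoretical Limits

We first show that distance cannot fully insulate one dataset from another.

**Theorem 3.1 (Limit for every unanimous procedure).** *Let $1/n_0\le\alpha_0\le1/2$, $\Delta\in(0,\infty]$, and*
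$$k=\Big\lceil\frac{\log(8n_0)}{\log\lceil2/\alpha_0\rceil}\Big\rceil.$$
*Every unanimous procedure satisfies*
$$\sup_{\mathcal I(n_0,\alpha_0,\Delta)}\mathrm{Diff}^{\rm bd}\ \ge\ \max\Big\{\frac1{5k}-\frac{50}{n_0},\ \ \frac13\min\Big(1,\frac1{\Delta\sqrt{\alpha_0}}\Big)\Big\}.$$

The first term does not depend on $\Delta$. For example, take $n_0=10^6$ and $\alpha_0=0.01$. Then $k=3$, and every unanimous procedure changes its predictions by more than $0.06$ on some instance at infinite Mahalanobis distance.

The theorem concerns predictions on the smaller of the two datasets. Exchanging their names gives the same limit for the original data when the added data is the larger part.

**Overview of Proof.** Arrange the inputs in a large table and give each row a random label. A learner that sees only the row of a test point knows its label, by unanimity. A learner that sees only a sparse sample of its column must guess. We encode the table so that either subsample can be reached from the full sample by $k$ deletions of infinitely distant data. One of these $2k$ deletions must change the prediction by order $1/k$. In each step, the backdoor inputs are distributed as clean inputs with one block overwritten by a fixed patch.

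## 4. The Adaptability of Deep Networks

**Networks and training.** A network of depth $0$ is an affine function $w^\top x+b$, with path norm $\|w\|+|b|$. A network of depth at most $L+1$ is a finite sum
$$f_0+\sum_{j\ge1}a_j\sigma(f_j),$$
where each $f_j$ has depth at most $L$. If $f_j$ has path norm $N_j$, the sum has path norm $N_0+\sum_{j\ge1}|a_j|N_j$. This is a version of the path norm of Neyshabur et al. (2015), with skip connections and unrestricted width.

Let $\mathcal F_L$ be the vector space of functions computed at depth at most $L$. Let $\Omega_L(f)$ be the infimum of the path norms of such representations of $f$. It is a seminorm and is nonincreasing in $L$. For each integer *scale* $s\ge1$, let
$$f_s^{\mathcal D}\in\arg\min_{f\in\mathcal F_s}J_s^{\mathcal D}(f),\qquad J_s^{\mathcal D}(f)=\|f-y\|_{\mathcal D}^2+\frac{\Omega_s(f)}s.$$
All layers are optimized. Minimizers exist (Lemma A.1), and ties may be broken by any measurable rule. Let $\mathcal A_s$ be the procedure $\mathcal D\mapsto[f_s^{\mathcal D}]$.

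**Distance between the datasets.** For the upper bounds, it is enough that some network of moderate norm can tell the datasets apart. This also covers distances in a latent space, which Xian et al. use in their experiments.

**Definition 4.1 (Gate and overlap).** For an integer $B\ge1$, a *$B$-gate* is a fixed $\chi\in\mathcal F_B$ with $\Omega_B(\chi)\le B$. Its *overlap* is
$$\tau=(1-\alpha)P(\chi(X)>1/3)+\alpha Q(\chi(X)<2/3).$$
Its empirical overlap $\hat\tau$ is the same expression evaluated on the two samples.

The gate is used only in the analysis. A $(\Delta,\gamma)$-separated instance has the $\lceil2/\gamma\rceil$-gate
$$\chi(x)=u^\top(x-\mu_P)/\delta,\qquad\text{with}\quad \mathbb E_P\chi^2+\mathbb E_Q(\chi-1)^2\le\Delta^{-2}.\tag{1}$$
Chebyshev's inequality gives $\tau\le9/\Delta^2$.

**Adaptability at most scales.** On the training points, the interference at scale $s$ is
$$I_s=(1-\alpha)\|f_s^{\rm poi}-f_s^{\rm cl}\|^2_{\mathcal D^{\rm cl}}+\alpha\|f_s^{\rm poi}-f_s^{\rm pbd}\|^2_{\mathcal D^{\rm bd}}.$$

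**Theorem 4.2 (Entropy bound).** *Fix a $B$-gate and an integer $S\ge\max\{3/\alpha,13B\}$. For every realization of the two datasets,*
$$\sum_{s\ge S}\frac{(I_s-\hat\tau)_+}{s}\le H(\alpha)+\frac{27B}{S}.\tag{2}$$
*For fresh inputs and every integer $T\ge S$,*
$$\sum_{s=S}^{T}\frac{(\mathrm{Int}(\mathcal A_s)-\tau)_+}{s}\le H(\alpha)+\frac{27B}{S}+\frac{CT^2}{\sqrt n}.\tag{3}$$

The harmonic series diverges. By (2), however, the scales with $I_s>\hat\tau+\epsilon$ have total harmonic weight at most $(H(\alpha)+27B/S)/\epsilon$, however complicated the labels are.

**Averaging over scales.** For a dataset of size $m$, define
$$F^{\mathcal D}=10\int_{1/10}^{1/5}f^{\mathcal D}_{\lfloor m^z\rfloor}\,dz.$$
If all labels equal $b$, set $F^{\mathcal D}\equiv b$ instead. The procedure $\mathcal A_{\rm net}$ outputs $[F^{\mathcal D}]$. It is unanimous, and its output is a finite ReLU network.

**Theorem 4.3 (Adaptability of the average).** *For every instance with $\alpha\ge6n^{-1/10}$ and every $B$-gate with overlap $\tau$,*
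$$\mathrm{Int}(\mathcal A_{\rm net})\le C\Big(\frac{\alpha\log^2(1/\alpha)}{\log^2n}+\tau+\frac{B}{n^{1/10}}\Big).$$

Together with Theorem 3.1, this gives the optimal rate.

**Theorem 4.4 (Minimax rate of adaptability).** *Let $n_0\ge10^5$, $1/n_0\le\alpha_0\le1/2$ and $\Delta\in(0,\infty]$. Put*
$$r_*=\min\Big\{1,\ \frac{\log(1/\alpha_0)}{\log n_0}+\frac1{\Delta\sqrt{\alpha_0}}\Big\}.$$
*Then*
$$c\,r_*\ \le\ \inf_{\mathcal A\ \mathrm{unanimous}}\ \sup_{\mathcal I(n_0,\alpha_0,\Delta)}\ \max\{\mathrm{Diff}^{\rm cl},\mathrm{Diff}^{\rm bd}\}\ \le\ C\,r_*.$$
*The single procedure $\mathcal A_{\rm net}$ attains the upper bound for all these parameters.*

**Overview of Proof.** Three extra layers can splice two networks along a gate, and their path norms add. At scale $s$, the joint learner can therefore imitate a clean learner at scale $(1-\alpha)s$ and a backdoor learner at scale $\alpha s$. Strong convexity bounds $I_s$ by what the separate learners lose from these reductions. On a logarithmic axis, the reductions are shifts by $\log\frac1{1-\alpha}$ and $\log\frac1\alpha$. The losses telescope to at most $H(\alpha)$, apart from rounding.

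Jensen's inequality alone would now give only the square root of the first term of $r_*$. The optimality conditions show that errors at scales more than a factor $1/\alpha$ apart are nearly orthogonal. This cancellation gives the sharp rate.

**Remark 4.5 (Accuracy).** The procedure $\mathcal A_{\rm net}$ also learns. On $m$ independent samples, with $S=\lfloor m^{1/10}\rfloor$, its expected squared error exceeds that of any $f\in\mathcal F_S$ by at most $\Omega_S(f)/S+Cm^{-1/10}$.

**Example 1 (Gaussian classes).** In the model of Xian et al., the classes are $N(\pm\mu_1,\Sigma)$ and the backdoor inputs follow $N(\mu_1+\eta,\Sigma)$ with label $0$. Scale the inputs as in Section 2. Suppose $\Sigma\eta=\lambda\eta$ and $|\eta^\top\mu_1|\le\|\eta\|^2/6$. The gate $\chi(x)=\eta^\top x/\|\eta\|^2$ has $B=\lceil1/\|\eta\|\rceil$, and the Gaussian tail bound gives
$$\tau\le\exp\big(-\|\eta\|^2/(72\lambda)\big).$$
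For $\alpha\ge6n^{-1/10}$, Theorem 4.3 is thus a finite-sample counterpart of their kernel smoothing theorem for DNNs. Among these triggers, at a fixed length, its bound is smallest in the direction of least variance.

## 5. Adaptability under Gradient Training

We next replace exact minimization by gradient flow in the infinite-width limit (Jacot et al., 2018). Let $\kappa(x^\top x')$ be the neural tangent kernel on the unit sphere of a bias-free ReLU network with $L\ge2$ hidden layers, scaled so that $\kappa(1)=1$. Training from zero output follows
$$\partial_tf_t(x)=-\frac1{|\mathcal D|}\sum_{(x_i,y_i)\in\mathcal D}(f_t(x_i)-y_i)\,\kappa(x_i^\top x),\qquad f_0=0.$$
Let $\mathcal G_t$ output $[f_t]$. Let $\bar{\mathcal G}_T$ output $\big[\frac1{\log T}\int_1^Tf_t\,\frac{dt}t\big]$.

**Theorem 5.1 (Interference over training time).** *For every $(\Delta,\gamma)$-separated instance with unit-norm inputs,*
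$$\int_0^{\min\{n,\Delta^2\}}\mathrm{Int}(\mathcal G_t)\,\frac{dt}t\le C_L\log\frac1{\alpha\gamma}.$$
*If $2\le T\le\min\{\sqrt n,\Delta\}$, then also*
$$\sqrt{\mathrm{Int}(\bar{\mathcal G}_T)}\le C_L\frac{\log(1/(\alpha\gamma))}{\log T}.$$
*The constant $C_L$ depends only on the depth.*

For fixed $\alpha$ and $\gamma$ and for $\Delta\ge\sqrt n$, averaged gradient flow with $T=\sqrt n$ therefore changes its predictions by $O(1/\log n)$. This holds in every dimension and for every labeling. For small $\alpha$, the bound is weaker than Theorem 4.3.

## 6. Implications for the Adaptability Hypothesis

**When can the hypothesis hold uniformly?** In the setting of Theorem 4.4, the optimal error tends to zero exactly when
$$\alpha_0=n_0^{-o(1)}\qquad\text{and}\qquad\alpha_0\Delta^2\to\infty.$$
Attacks with a nearly constant number of poisons (Souly et al., 2025) fall outside this range. An explanation of them must use more than separation, such as the attack's single target.

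**How much distance is useful?** Beyond a distance of order $\log n_0/(\sqrt{\alpha_0}\log(1/\alpha_0))$, further separation improves the optimal worst-case guarantee only by a constant factor.

**What can clean validation reveal?** For $\mathcal A_{\rm net}$, Theorem 4.3 bounds the change in clean predictions independently of the added labels. When that bound is small, a defender who compares clean predictions with and without the suspect data sees little change, whatever that data teaches.

## 7. Conclusion

We found the minimax rate of the adaptability hypothesis for arbitrarily labeled data and showed that an average of deep networks attains it.

Several questions remain. Our guarantees are in mean square rather than pointwise. The rate is sharp for the larger of the two prediction changes, but we have not determined the optimal clean change alone when $\alpha$ is small. The logarithmic lower bound uses both labels in the backdoor data. Finally, the optimal procedure uses exact minimizers of growing depth, and we have not optimized its constants. We do not know whether an efficient procedure attains the full rate.

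The appendix contains all proofs.

# Appendix

Section A proves the theorems using four lemmas. Section B proves the lemmas.

## A. Missing Proofs

### A.1. Technical preliminaries

**Lemma A.1 (The regularization path).** *For every nonempty dataset, the minimizers $f_s$ exist. Drop $\mathcal D$ from the notation and put $V(s)=J_s(f_s)$. Then:*

(a) $1\ge V(s)\ge V(s+1)\ge0$, $\ \Omega_s(f_s)\le s$, *and* $\|f_s\|\le2$.

(b) $J_s(f)\ge V(s)+\|f-f_s\|^2$ *for* $f\in\mathcal F_s$.

(c) $|\langle f_s-y,h\rangle|\le\Omega_s(h)/(2s)$ *for* $h\in\mathcal F_s$.

(d) $\sum_{s\ge1}\Omega_s(f_s)/s^2\le2$.

(e) *For $\beta\in(0,1)$ and an integer $S\ge1/\beta$,*
$$\sum_{s\ge S}\frac{V(\lfloor\beta s\rfloor)-V(s)}s\le\log\frac1\beta+\frac1S.$$

(f) $\sum_{s\ge S}\|f_s-[f_s]\|^2/s\le6/S$ *for every integer* $S\ge1$.

**Lemma A.2 (Splicing).** *Let $\chi$ be a $B$-gate, $L\ge B$, and $f,g\in\mathcal F_L$. There is a $[0,1]$-valued $h\in\mathcal F_{L+3}$ that equals $[f]$ where $\chi\le1/3$, equals $[g]$ where $\chi\ge2/3$, and satisfies*
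$$\Omega_{L+3}(h)\le\Omega_L(f)+\Omega_L(g)+13B.$$

**Lemma A.3 (From training points to test points).** *Let $\mathcal D$ consist of $m$ independent copies of $(X,Y)$, where $\mathbb E\|X\|^2\le1$. Let $h$ be a random function that may depend on $\mathcal D$ but is independent of the test pair $(X,Y)$. If $\Omega_L(h)\le r$ always, with $L\ge1$, then*
$$\mathbb E\min\{1,h(X)^2\}\le\mathbb E\|h\|^2_{\mathcal D}+CrL/\sqrt m.$$
*If instead $h$ has norm at most $r$ in the reproducing kernel Hilbert space of a kernel with unit diagonal, the last term can be replaced by $Cr/\sqrt m$. Both bounds also hold with $h(X)-Y$ and $h-y$ in place of $h(X)$ and $h$.*

**Lemma A.4 (The tangent kernel).** *The kernel of Section 5 has an expansion $\kappa(z)=\sum_{j\ge0}a_jz^j$ with $0\le a_j\le A_La_{j+1}$, where $A_L$ depends only on $L$.*

### A.2. Proof of Theorem 3.1

Let $\epsilon$ be the supremum in the theorem. Write $\mathcal A(U)(x)$ for the prediction at $x$ after training on $U$.

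**The first bound.** The bound is negative for $n_0<4$, so assume $n_0\ge4$. Put $q=\lceil2/\alpha_0\rceil$. Then
$$q\ge4,\qquad 2/\alpha_0\le q\le2.5/\alpha_0,\qquad q^k\ge8n_0.$$
Identify a word $z\in\{1,\dots,q\}^{2k}$ with the unit vector $(2k)^{-1/2}(\mathbf e_{z_1},\dots,\mathbf e_{z_{2k}})$, where the $\mathbf e_i$ are the standard basis of $\mathbb R^q$. Call its first $k$ letters its *row*. Give the rows independent fair binary labels, and let $\xi(z)$ be the label of the row of $z$.

Draw a sample $U$ of $N=n_0q^k$ independent uniform words, labeled by $\xi$. Draw an independent uniform test word $Z$. For $0\le j\le k$, let $U_j$ contain the sample points that agree with $Z$ in positions $1,\dots,j$. Let $U'_j$ contain those that agree with $Z$ in positions $k+1,\dots,k+j$. Thus $U_0=U_0'=U$.

We claim that, for $1\le j\le k$,
$$\mathbb E|\mathcal A(U_{j-1})(Z)-\mathcal A(U_j)(Z)|\le\epsilon+50/n_0.\tag{4}$$

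The sizes of $U_{j-1}$ and $U_j$ are binomial with means at least $n_0$. By Chebyshev's inequality, both are within a factor $1\pm1/5$ of their means, except with probability $50/n_0$. On this event,
$$|U_{j-1}|\ge\tfrac45qn_0\ge n_0,\qquad \frac{|U_j|}{|U_{j-1}|}\in\Big[\frac2{3q},\frac3{2q}\Big]\subset\Big[\frac{\alpha_0}4,\alpha_0\Big].$$

Condition on two such sizes, on $\xi$, and on $Z_1,\dots,Z_j$. Let $K_i$ be the set of words that agree with $Z$ in the first $i$ positions. Then $U_{j-1}\setminus U_j$ consists of independent uniform draws from $K_{j-1}\setminus K_j$. Take it as the clean data. Similarly, $U_j$ consists of independent uniform draws from $K_j$. Take it as the backdoor data. The word $Z$ is a fresh uniform draw from $K_j$.

The coordinate that encodes letter $Z_j$ in position $j$ is $0$ on the clean distribution and $(2k)^{-1/2}$ on the backdoor distribution. Moreover,
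$$2k\le5+\log_2n_0\le100\,n_0^{1/15}.$$
The conditional instance therefore lies in $\mathcal I(n_0,\alpha_0,\infty)\subset\mathcal I(n_0,\alpha_0,\Delta)$. Its expected absolute prediction change is at most $\epsilon$. On the exceptional event, the change is at most $1$. This proves (4). The same argument applies to the samples $U'_j$.

Adding the $2k$ inequalities gives
$$\mathbb E|\mathcal A(U_k)(Z)-\mathcal A(U'_k)(Z)|\le2k(\epsilon+50/n_0).$$

Every label in $U_k$ equals $\xi(Z)$, and $U_k$ is empty with probability at most $e^{-n_0}$. By unanimity,
$$\mathbb E|\mathcal A(U_k)(Z)-\xi(Z)|\le e^{-n_0}.$$

A point of $U_k'$ lies in the row of $Z$ only if it equals $Z$. Some sample point equals $Z$ with probability at most $Nq^{-2k}\le1/8$. Otherwise, given all the words, $\xi(Z)$ is a fair coin independent of the labels in $U_k'$. Hence
$$\mathbb E|\mathcal A(U'_k)(Z)-\xi(Z)|\ge7/16.$$
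The triangle inequality yields $2k(\epsilon+50/n_0)\ge7/16-e^{-4}>2/5$, which is the first bound.

**The second bound.** Assume $\Delta<\infty$. Put $p=\alpha_0/2$ and $\theta=\min\{1,1/(\alpha_0\Delta^2)\}$. Consider the following distribution, with all inputs divided by $\sqrt2$.

| Input | Label | Mass | Group |
|---|---|---|---|
| $(0,0)$ | $0$ | $1-2p$ | neither |
| $(1,0)$ | $0$ | $p(1-\theta)$ | $0$ |
| $(1,1)$ | $0$ | $p\theta$ | $0$ |
| $(0,1)$ | $1$ | $p(1-\theta)$ | $1$ |
| $(1,1)$ | $1$ | $p\theta$ | $1$ |

For $b\in\{0,1\}$, let $Q_b$ be the conditional law on group $b$, and let $P_b$ be the conditional law on its complement. Before scaling, coordinate $b+1$ equals $1$ under $Q_b$. Under $P_b$, it is Bernoulli with parameter
$$\rho=\frac{p\theta}{1-p}\le\frac23\alpha_0\theta\le\frac13.$$
The gap is $(1-\rho)/\sqrt2>1/10$. The squared gap divided by the summed variance is $(1-\rho)/\rho\ge1/(\alpha_0\theta)\ge\Delta^2$. So both pairs $(P_b,Q_b)$ have the required separation.

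Draw a sample $U$ of size $N\ge n_0$ from the table. Let $E_b$ be the event that the fraction in group $b$ lies in $[\alpha_0/4,\alpha_0]$. Choose $N$ so large that $\Pr(E_0\cap E_1)\ge1/2$. Let $v$ be the prediction of $\mathcal A(U)$ at $(1,1)/\sqrt2$.

Condition on any size of group $b$ allowed by $E_b$. This gives an instance in the class, and unanimity gives $f^{\rm pbd}\equiv b$. The input $(1,1)/\sqrt2$ has probability $\theta$ under $Q_b$. Therefore
$$\theta\,\mathbb E\big((v-b)^2\mathbf 1\{E_b\}\big)\le\epsilon^2.$$
Add the two inequalities and use $v^2+(1-v)^2\ge1/2$. We obtain $\epsilon^2\ge\theta/8$, and hence $\epsilon\ge\sqrt\theta/3$. □

### A.3. Proof of Theorem 4.2

Write $V^{\rm cl},V^{\rm bd},V^{\rm poi}$ for the optimal values on the three datasets. Since $J_s^{\rm poi}=(1-\alpha)J_s^{\rm cl}+\alpha J_s^{\rm bd}$, Lemma A.1(b) applied to $f_s^{\rm poi}$ gives
$$V^{\rm poi}(s)\ge(1-\alpha)V^{\rm cl}(s)+\alpha V^{\rm bd}(s)+I_s.\tag{5}$$

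For $s\ge S$, put $a=\lfloor(1-\alpha)s\rfloor$ and $b=\lfloor\alpha s\rfloor$. Then $1\le b\le a\le s-3$ and $B\le s-3$. Splice $f_a^{\rm cl}$ and $f_b^{\rm pbd}$ by Lemma A.2, with $L=s-3$, to obtain $h\in\mathcal F_s$.

Clipping does not increase squared loss. A point on the wrong side of the gate has loss at most $1$. Thus
$$\|h-y\|^2_{\mathcal D^{\rm poi}}\le(1-\alpha)\|f_a^{\rm cl}-y\|^2_{\mathcal D^{\rm cl}}+\alpha\|f_b^{\rm pbd}-y\|^2_{\mathcal D^{\rm bd}}+\hat\tau.$$
Because $1/s\le(1-\alpha)/a$ and $1/s\le\alpha/b$,
$$\frac{\Omega_s(h)}s\le(1-\alpha)\frac{\Omega_a(f_a^{\rm cl})}a+\alpha\frac{\Omega_b(f_b^{\rm pbd})}b+\frac{13B}s.$$
The sum of these bounds is an upper bound on $V^{\rm poi}(s)$. Comparing it with (5) gives
$$I_s-\hat\tau\le(1-\alpha)\big(V^{\rm cl}(a)-V^{\rm cl}(s)\big)+\alpha\big(V^{\rm bd}(b)-V^{\rm bd}(s)\big)+\frac{13B}s.$$
The right side is nonnegative. Divide by $s$ and sum over $s\ge S$. By Lemma A.1(e) and $\sum_{s\ge S}s^{-2}\le2/S$, the total is at most $H(\alpha)+1/S+26B/S$. This proves (2).

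For (3), note that $|[f]-[g]|^2\le\min\{1,(f-g)^2\}$. The differences $f_s^{\rm poi}-f_s^{\rm cl}$ and $f_s^{\rm poi}-f_s^{\rm pbd}$ have $\Omega_s\le2s$. Applying Lemma A.3 to each sample gives
$$\mathrm{Int}(\mathcal A_s)\le\mathbb EI_s+Cs^2/\sqrt n.$$
Since $\mathbb E\hat\tau=\tau$, Jensen's inequality and (2) imply (3). □

### A.4. Proof of Theorem 4.3

Put $S=\lfloor n^{1/10}\rfloor$ and $W=\frac1{10}\log n$. The assumption on $\alpha$ gives $S\ge3/\alpha$. If $S<13B$, then $Bn^{-1/10}\ge1/13$ and the theorem is trivial. So assume $S\ge13B$, which also gives $W\ge1$.

Let $w_s$ be the weight of scale $s$ in the average for sample size $n$. These weights have finite support, sum to $1$, vanish for $s<S$, and satisfy
$$w_s\le\frac{\log(1+1/s)}W\le\frac1{sW}.\tag{6}$$

Norms and inner products without a subscript refer to $\mathcal D^{\rm poi}$. Let $g_s$ be the vector that equals $f_s^{\rm cl}$ on clean examples and $f_s^{\rm pbd}$ on backdoor examples. Put $e_s=f_s^{\rm poi}-g_s$, so that $\|e_s\|^2=I_s$. Define
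$$M=\max_{r\ge S}\Big\|\sum_{s\ge r}w_se_s\Big\|,\qquad\Lambda=\lceil1/\alpha\rceil\ge2.$$
For a maximizing $r$,
$$M^2\le2\sum_{r\le t\le s}w_tw_s\langle e_t,e_s\rangle.\tag{7}$$

**Nearby scales.** Consider the pairs with $t\le s\le\Lambda t$. By (6), when either index is fixed, the possible values of the other have total weight at most
$$\omega=\min\{1,(1+\log\Lambda)/W\}.$$
Use $2\langle e_t,e_s\rangle\le I_t+I_s$, followed by (2) and (6). These pairs contribute to (7) at most
$$2\omega\sum_sw_sI_s\le2\hat\tau+\frac{2(1+\log\Lambda)H(\alpha)}{W^2}+\frac{54B}S.\tag{8}$$

**Distant scales.** For $t\ge S$, let $h_t$ be the splice of $f_t^{\rm cl}$ and $f_t^{\rm pbd}$. Write $e_t=p_t+\rho_t$, where
$$p_t=f_t^{\rm poi}-h_t,\qquad\rho_t=h_t-g_t.$$
By Lemmas A.2 and A.1(d),
$$\sum_{t\ge S}\frac{\Omega_{t+3}(p_t)}{t^2}\le6+\frac{26B}S\le8.$$

If $s>\Lambda t$, then $s\ge t+3$, so $p_t\in\mathcal F_s$. We have
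$$\langle e_s,p_t\rangle=\langle f_s^{\rm poi}-y,p_t\rangle-(1-\alpha)\langle f_s^{\rm cl}-y,p_t\rangle_{\mathcal D^{\rm cl}}-\alpha\langle f_s^{\rm pbd}-y,p_t\rangle_{\mathcal D^{\rm bd}}.$$
Three applications of Lemma A.1(c) give $|\langle e_s,p_t\rangle|\le\Omega_{t+3}(p_t)/s$. Using (6) and $\sum_{s>\Lambda t}s^{-2}\le1/(\Lambda t)$, we obtain
$$2\sum_t\sum_{s>\Lambda t}w_tw_s|\langle e_s,p_t\rangle|\le\frac{16\alpha}{W^2}.\tag{9}$$

The vectors $h_t$ and $[g_t]$ take values in $[0,1]$ and differ on at most a fraction $\hat\tau$ of the examples. Hence $\|\rho_t\|\le\sqrt{\hat\tau}+\|[g_t]-g_t\|$. Cauchy–Schwarz, (6) and Lemma A.1(f) give
$$\zeta:=\sum_tw_t\|\rho_t\|\le\sqrt{\hat\tau}+\sqrt{6/S}.$$
By the definition of $M$, the remaining part of (7) satisfies
$$2\sum_{t\ge r}w_t\Big\langle\rho_t,\sum_{s>\Lambda t}w_se_s\Big\rangle\le2\zeta M\le\frac{M^2}2+2\zeta^2.\tag{10}$$

Insert (8)–(10) into (7). Since $H(\alpha)\le\alpha\log(e/\alpha)$ and $\alpha\le1/2$,
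$$M^2\le C\Big(\frac{\alpha\log^2(1/\alpha)}{\log^2n}+\hat\tau+\frac BS\Big).\tag{11}$$

**The three sample sizes.** Let $\mathcal D$ be one of the three datasets, with size $\beta n$. Its weights $w'_s$ are the law of $\lfloor e^z\rfloor$ for $z$ uniform on $[W',2W']$, where $W'=W-\frac1{10}\log(1/\beta)$. The uniform laws on $[W,2W]$ and $[W',2W']$ have total variation distance at most $2(W-W')/W$. Therefore
$$\sum_s|w_s-w_s'|\le\frac{4\log(1/\beta)}{\log n}.$$
Recall that $\|f_s^{\mathcal D}\|_{\mathcal D}\le2$. If all labels of $\mathcal D$ agree, the constant predictor shows that $V^{\mathcal D}(s)\le1/s$, so $\|f_s^{\mathcal D}-F^{\mathcal D}\|_{\mathcal D}\le s^{-1/2}$. Whether or not the labels agree,
$$\Big\|F^{\mathcal D}-\sum_sw_sf_s^{\mathcal D}\Big\|_{\mathcal D}\le\frac{8\log(1/\beta)}{\log n}+\frac1{\sqrt S}.\tag{12}$$

Now let $\mathcal D$ be the clean or the backdoor dataset, so that $\beta\in\{1-\alpha,\alpha\}$. Apply (12) to $\mathcal D$ and to $\mathcal D^{\rm poi}$, and use $\beta\|\cdot\|_{\mathcal D}^2\le\|\cdot\|^2$. This gives
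$$\beta\|F^{\rm poi}-F^{\mathcal D}\|^2_{\mathcal D}\le C\Big(M^2+\frac1S+\frac{\beta\log^2(1/\beta)}{\log^2n}\Big).$$
For both values of $\beta$, we have $\beta\log^2(1/\beta)\le C\alpha\log^2(1/\alpha)$. So the left side obeys the bound in (11), with a larger constant.

**Fresh inputs.** With $L=\lfloor n^{1/5}\rfloor$, we have $\Omega_L(F^{\rm poi}-F^{\mathcal D})\le2L$. After multiplication by $\beta$, the error term in Lemma A.3 is at most
$$C\beta n^{2/5}/\sqrt{\beta n}\le Cn^{-1/10}.$$
Take expectations and add the bounds for the two datasets. □

### A.5. Proofs of Theorem 4.4 and Remark 4.5

**Lower bound.** The assumptions imply
$$k\le\frac{3\log n_0}{\log(1/\alpha_0)},\qquad\frac{50}{n_0}\le\frac{\log(1/\alpha_0)}{30\log n_0}.$$
The first term in Theorem 3.1 is therefore at least $\log(1/\alpha_0)/(30\log n_0)$. The maximum of its two terms is at least $cr_*$.

**Upper bound.** Take an instance in $\mathcal I(n_0,\alpha_0,\Delta)$. It satisfies
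$$\frac{\log(1/\alpha)}{\log n}\le\frac{3\log(1/\alpha_0)}{\log n_0}.$$
If $\alpha<n^{-1/30}$ or $n^{1/15}<6$, the left side is at least a universal constant. The claim then follows because predictions lie in $[0,1]$.

Otherwise, $\alpha\ge6n^{-1/10}$. The gate (1) has $B\le21n^{1/30}$ and $\tau\le9/\Delta^2$. Theorem 4.3 gives
$$\max\{\mathrm{Diff}^{\rm cl},\mathrm{Diff}^{\rm bd}\}\le\sqrt{\frac{\mathrm{Int}(\mathcal A_{\rm net})}{\alpha}}\le C\Big(\frac{\log(1/\alpha)}{\log n}+\frac1{\Delta\sqrt\alpha}+n^{-1/60}\Big).$$
The last term is at most $C/\log n$, and the left side is at most $1$. This proves the upper bound.

**Accuracy.** For $f\in\mathcal F_S$, convexity and Lemma A.1(a) give
$$\|F^{\mathcal D}-y\|_{\mathcal D}^2\le V^{\mathcal D}(S)\le J_S^{\mathcal D}(f).$$
Apply the last assertion of Lemma A.3 with $L=r=\lfloor m^{1/5}\rfloor$, and use $([F]-Y)^2\le\min\{1,(F-Y)^2\}$. □

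### A.6. Proof of Theorem 5.1

Let $G$ be the kernel matrix of $\mathcal D^{\rm poi}$ divided by $n$. Let $G_0$ be its block-diagonal part for the clean and backdoor examples. Obtain $G_1$ from $G_0$ by dividing these blocks by $1-\alpha$ and $\alpha$, respectively. On the training points, joint and separate training differ at time $t$ by
$$e_t=(e^{-tG_1}-e^{-tG})y.$$
We again use the norm of $\mathcal D^{\rm poi}$, in which $\|y\|\le1$.

**Comparing the matrices.** In any Hilbert space, $\|a+b\|^2\le\|a\|^2/(1-\alpha)+\|b\|^2/\alpha$. Hence $G\preceq G_1$. Also $G_1\preceq G_0/\alpha$.

Let $\Pi$ be the diagonal indicator matrix of the backdoor examples. For the gate (1), put $\Gamma=\mathrm{diag}(\chi(x_i))$ and $\Xi=\Pi-\Gamma$. Then
$$G_0=\Pi G\Pi+(I-\Pi)G(I-\Pi)\preceq2\Gamma G\Gamma+2(I-\Gamma)G(I-\Gamma)+4\Xi G\Xi.$$
Set $\nu=\mathrm{tr}(\Xi G\Xi)=\frac1n\sum_i\Xi_{ii}^2$. We have $\Xi G\Xi\preceq\nu I$, and (1) gives $\mathbb E\nu\le\Delta^{-2}$.

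For an affine function $\psi(x)=w^\top x+b$, the kernel
$$(\|w\|^2+b^2)(1+x^\top x')-\psi(x)\psi(x')$$
is positive semidefinite by Cauchy–Schwarz. By Lemma A.4, $(1+A_L)\kappa(z)-(1+z)\kappa(z)$ has nonnegative coefficients. The Schur product theorem therefore gives
$$\mathrm{diag}(\psi(x_i))\,G\,\mathrm{diag}(\psi(x_i))\preceq(1+A_L)(\|w\|^2+b^2)\,G.$$
The quantity $\|w\|^2+b^2$ is at most $2/\gamma^2$ for $\chi$ and at most $5/\gamma^2$ for $1-\chi$. Thus
$$G\preceq G_1\preceq K(G+\nu I),\qquad K=\frac{14(1+A_L)}{\alpha\gamma^2}.\tag{13}$$

**Integrating over time.** Put $Y_t=(I+tG)^{-1}-(I+tG_1)^{-1}$. Inversion reverses the positive definite order, so (13) gives $0\preceq Y_t\preceq I$. It also gives
$$(I+tG)^{-1}\preceq\big(I+t(G+\nu I)\big)^{-1}+t\nu I\preceq(I+tG_1/K)^{-1}+t\nu I.$$
For every $\lambda\ge0$,
$$\int_0^\infty\Big(\frac1{1+t\lambda/K}-\frac1{1+t\lambda}\Big)\frac{dt}t\le\log K.$$
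Diagonalizing $G_1$ now shows that $\int_0^TY_t\,\frac{dt}t\preceq(\log K+T\nu)I$.

Let $\varphi(z)=(1+z)^{-1}-e^{-z}$. For $z\ge0$ it lies in $[0,1]$, and $c_0=\int_0^\infty\varphi(z)\frac{dz}z$ is finite. We can write
$$e_t=\big(\varphi(tG)-\varphi(tG_1)-Y_t\big)y.$$
Each of these three matrices lies between $0$ and $I$, so it dominates its square. The first two have integrals against $dt/t$ of at most $c_0I$. Consequently,
$$\int_0^T\|e_t\|^2\frac{dt}t\le3(\log K+T\nu+2c_0),\tag{14}$$
and, for $T\ge1$,
$$\Big\|\int_1^Te_t\frac{dt}t\Big\|\le\log K+T\nu+2c_0.\tag{15}$$

**Fresh inputs.** The spectral formula for the flow and the inequality $(1-e^{-t\lambda})^2/\lambda\le t$ show that each $f_t$ has Hilbert norm at most $\sqrt t$. Lemma A.3 gives
$$\mathrm{Int}(\mathcal G_t)\le\mathbb E\|e_t\|^2+C\sqrt{t/n}.$$
Integrating and applying (14) with $T=\min\{n,\Delta^2\}$ proves the first claim.

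For the second, let $\bar e=\frac1{\log T}\int_1^Te_t\frac{dt}t$. Combining (15) with $\|\bar e\|\le2$ gives
$$\|\bar e\|^2\le\frac{2(\log K+2c_0)^2}{\log^2T}+\frac{4T\nu}{\log T}.$$
Since $T\le\Delta$, we have $\mathbb E(T\nu)\le1/T$. Lemma A.3 adds at most $C\sqrt{T/n}\le C/\sqrt T$. For $T\ge2$, both resulting error terms are at most $C/\log^2T$. □

## B. Proofs of Lemmas

Let $\mathcal B_L$ be the set of functions with a representation of depth at most $L$ and path norm at most $1$. Positive homogeneity of $\sigma$ gives
$$\mathcal B_{L+1}=\mathrm{conv}\big(\mathcal B_L\cup\sigma(\mathcal B_L)\cup-\sigma(\mathcal B_L)\big).\tag{16}$$
By induction, $|f(x)|\le\max\{1,\|x\|\}$ for $f\in\mathcal B_L$. Since $[f]=1-\sigma(1-\sigma(f))$, we also have
$$\Omega_{L+2}([f])\le\Omega_L(f)+2.\tag{17}$$

### B.1. Proof of Lemma A.1

By (16) and induction, the value vectors of $\mathcal B_s$ on the dataset form a compact set. Minimizing $J_s$ amounts to minimizing $\|rv-y\|^2+r/s$ over $r\ge0$ and $v$ in that set. We may restrict to $r\le s$, so the minimum is attained.

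(a) The zero function has objective at most $1$, and $J_{s+1}\le J_s$ on $\mathcal F_s$. The remaining claims follow from $J_s(f_s)\le1$ and $\|y\|\le1$.

(b) For $0<\theta<1$, convexity of $\Omega_s$ gives
$$V(s)\le J_s((1-\theta)f_s+\theta f)\le(1-\theta)V(s)+\theta J_s(f)-\theta(1-\theta)\|f-f_s\|^2.$$
Rearrange, divide by $\theta$, and let $\theta\to0$.

(c) For $\theta>0$, comparison with $f_s\pm\theta h$ gives
$$0\le\pm2\theta\langle f_s-y,h\rangle+\theta^2\|h\|^2+\theta\,\Omega_s(h)/s.$$
Again divide by $\theta$ and let $\theta\to0$.

(d) Using $f_s$ as a candidate at scale $s+1$ gives
$$V(s)-V(s+1)\ge\frac{\Omega_s(f_s)}{s(s+1)}\ge\frac{\Omega_s(f_s)}{2s^2}.$$
The left side sums to at most $1$.

(e) Put $v_t=V(t)-V(t+1)\ge0$, so that $\sum_tv_t\le1$. Expand each numerator as a sum of the $v_t$. The coefficient of $v_t$ is the sum of $1/s$ over
$$\max\{S,t+1\}\le s<(t+1)/\beta.$$
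This sum is at most $1/S+\log(1/\beta)$.

(f) For $y\in[0,1]$, we have $(f-y)^2\ge([f]-y)^2+(f-[f])^2$. Use $[f_s]$ as a candidate at scale $s+2$. By (17),
$$\|f_s-[f_s]\|^2\le V(s)-V(s+2)+2/s.$$
After division by $s$, the sum over $s\ge S$ is at most $2/S+4/S$. □

### B.2. Proof of Lemma A.2

Take
$$h=\sigma\big([f]-\sigma(3\chi-1)\big)+\sigma\big([g]-\sigma(2-3\chi)\big).$$
Where $\chi\le1/3$, the first term is $[f]$ and the second is zero. Where $\chi\ge2/3$, the first is zero and the second is $[g]$. In between, they are at most $2-3\chi$ and $3\chi-1$, so their sum is at most $1$. By (17), $h\in\mathcal F_{L+3}$ and
$$\Omega_{L+3}(h)\le(\Omega_L(f)+2)+(3B+1)+(\Omega_L(g)+2)+(3B+2).$$
Finally, $6B+7\le13B$. □

### B.3. Proof of Lemma A.3

Sharper depth dependence is known for related classes (Golowich et al., 2018). A linear bound suffices here. For independent uniform signs $\varepsilon_i$, write
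$$Z(\mathcal H)=\sup_{h\in\mathcal H}\frac1m\sum_i\varepsilon_ih(x_i).$$
We use three standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26; Boucheron et al., 2013, Chapter 3).

- *Symmetrization.* The expected supremum over $\mathcal H$ of the population mean minus the sample mean is at most $2\mathbb EZ(\mathcal H)$.
- *Contraction.* Applying a $K$-Lipschitz map to each value $h(x_i)$ multiplies $\mathbb E_\varepsilon Z$ by at most $K$. The map may depend on $i$.
- *Bounded differences.* If changing the $i$th of several independent variables changes a function by at most $c_i$, its variance is at most $\frac14\sum_ic_i^2$.

Fix the inputs and put $v^2=m^{-2}\sum_i\max\{1,\|x_i\|^2\}$. Cauchy–Schwarz gives $\mathbb E_\varepsilon Z(\mathcal B_0)\le2v$.

By (16), $Z(\mathcal B_{L+1})$ is the maximum of three random variables. By contraction, each has mean at most $\mathbb E_\varepsilon Z(\mathcal B_L)$. By bounded differences, each has variance at most $v^2$. An expected maximum is at most the largest mean plus the square root of the summed variances. Hence
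$$\mathbb E_\varepsilon Z(\mathcal B_{L+1})\le\mathbb E_\varepsilon Z(\mathcal B_L)+\sqrt3\,v.$$
Since $\mathbb Ev\le\sqrt{2/m}$, we obtain $\mathbb EZ(\mathcal B_L)\le2(L+1)\sqrt{2/m}$.

If $\Omega_L(h)\le r$ with $r>0$, then $h\in2r\mathcal B_L$. The maps $z\mapsto\min\{1,z^2\}$ and $z\mapsto\min\{1,(z-y)^2\}$ are $2$-Lipschitz. Symmetrization and contraction give the network claims. For a Hilbert ball of radius $r$ and a kernel with unit diagonal, Cauchy–Schwarz gives $\mathbb EZ\le r/\sqrt m$, and the same argument applies. □

### B.4. Proof of Lemma A.4

Define
$$\kappa_0(z)=\frac12+\frac{\arcsin z}\pi,\qquad\kappa_1(z)=\frac{\sqrt{1-z^2}}\pi+z\kappa_0(z).$$
The normalized tangent kernel is $\kappa=\Theta_L/(L+1)$, where
$$\Sigma_0=\Theta_0=z,\qquad\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\kappa_0(\Sigma_{l-1})$$
(Jacot et al., 2018; Bietti & Bach, 2021).

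The series of $\arcsin$ shows that the nonzero coefficients of $\kappa_0$ are positive and have degrees $0,1,3,5,\dots$. Since $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$, those of $\kappa_1$ are positive and have degrees $0,1,2,4,6,\dots$. In both series, consecutive degrees differ by $1$ or $2$. The ratio of consecutive nonzero coefficients tends to $1$, so it is bounded.

Write $\lhd$ for coefficientwise inequality. For $L\ge2$, the series $\psi=\Sigma_{L-1}$ has nonnegative coefficients, and its constant and linear coefficients are positive. So there is $A$, depending only on $L$, with $z\lhd A\psi$ and $z\lhd A\psi^2$. For every $i\ge0$,
$$z\psi^i\lhd A\psi^{i+1},\qquad z\psi^i\lhd A\psi^{i+2}.$$
Bound each term of $z\kappa_j(\psi)$ by a multiple of the next nonzero term of $\kappa_j(\psi)$. This gives $z\kappa_j(\psi)\lhd A_L\kappa_j(\psi)$ for $j=0,1$ and some $A_L$.

The inequality is preserved under addition and under multiplication by a series with nonnegative coefficients. Therefore $z\Theta_L\lhd A_L\Theta_L$, which is the claim. □
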